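# Hidden Certificates and the First-Order Classifiers of Topological Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On graphs of bounded degree, a first-order classifier computed by message passing with a global readout can only compare color counts with fixed thresholds. Topological neural networks (TNNs) pass messages on complexes and obtain a readout from a broadcast anchor. We ask: *how much computation can a first-order classifier demand of a TNN?* Already on two-dimensional simplicial complexes of bounded degree, the answer is exactly $\mathsf{NE}\cap\mathsf{coNE}$. These are the sets $\{n:K_n\models\varphi\}$ where $\varphi$ is first-order and computed by a TNN, and the color counts of $K_n$ are polynomials in $n$. On graphs, only finite and cofinite sets arise.

The cause is a zero-knowledge phenomenon. For every $k$, any locally checkable certificate can be built into a complex so that ordinary message passing verifies it, first-order logic reads it, and the $k$-CCWL test learns nothing about it. As a consequence, some first-order classifiers of ordinary TNNs are computed by no ReLU network of order $k$, and no recursively enumerable fragment of first-order logic describes the first-order classifiers of TNNs.

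## 1 Introduction

Logic describes what a single graph neural network (GNN) can compute on inputs of all sizes. Barceló et al. (2020), using a theorem of Otto (2019), showed that the first-order node classifiers of message-passing GNNs are those of graded modal logic. In particular, whenever some GNN computes a first-order classifier, a ReLU network with sum aggregation does too. With a global readout, GNNs compute first-order classifiers outside two-variable counting logic (Hauke & Wałęga, 2026), but only at unbounded degree. At bounded degree, they compute exactly the first-order classifiers of graded modal logic with global counting (Funk & Kojelis, 2026).

TNNs extend message passing to cells of all ranks (Bodnar et al., 2021; Hajij et al., 2023). Eitan et al. (2025) exhibited pairs of complexes that they cannot separate. Akbari, Souza and Garg (2026) introduced the tests $k$-CCWL, the logics $\mathsf{TC}_k$ and $\mathsf{GTC}_3$, and a *broadcast anchor* that collects global information. Their results also concern separation, where the network may depend on the pair of inputs. We study the first-order classifiers that one anchored TNN computes on all inputs. We use the definitions of Akbari et al., but none of their equivalence theorems.

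The results for graphs suggest that, at bounded degree, the answer is $\mathsf{GTC}_3$ with threshold counts. The actual class is far larger. Triangles let a network check that two paths end at the same vertex without identifying that vertex. We use this to make a network verify an entire computation while its colors remain independent of the computation. A first-order sentence can look up the result, whereas the network has to recompute it at the anchor.

We store each bit in the parity gadget of Cai, Fürer and Immerman (1992). Such gadgets naturally support linear constraints. The main step is to enforce a *quadratic* constraint on them without revealing the bits. It draws on the multiplication of additively shared secrets (Goldreich et al., 1987) and on the classical link between Heisenberg groups and cup products (Dwyer, 1975). The outcome is a deterministic analogue of zero knowledge (Goldwasser et al., 1989; Bick et al., 2022), with $k$-CCWL as the observer.

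### 1.1 Contributions

The following results hold for every fixed $k\ge2$, on simplicial $2$-complexes of bounded degree.

- **Section 3.** *Certificates.* Every locally checkable certificate has an encoding that is verified in $\mathsf{GTC}_3$, readable in first-order logic, and invisible to $k$-CCWL (Theorem 3.1).
- **Section 4.** *Arithmetic.* Along sequences with polynomial color counts, first-order TNN classifiers define exactly the sets in $\mathsf{NE}\cap\mathsf{coNE}$ (Theorem 4.1). Restricting to first-order classifiers therefore does not make ReLU networks sufficient (Corollary 4.2). Nor does it make bounded depth sufficient (Proposition 4.4).
- **Section 5.** *Logic.* No effective fragment of first-order logic lies between the first-order classifiers of anchored ReLU TNNs and those invariant under $k$-CCWL (Theorem 5.1).

| First-order classifiers at bounded degree | Graphs | $2$-complexes |
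|---|---|---|
| Arithmetic | finite or cofinite sets | $\mathsf{NE}\cap\mathsf{coNE}$ |
| ReLU networks suffice | yes | no |
| Effective syntax | yes | no |

## 2 Background

**Complexes.** A *complex* is a finite simplicial complex of dimension at most two, with an attribute in $\{0,1\}^\ell$ on each cell. Its *degree* is the largest number of edges at a vertex. We write $\mathcal K_{D,\ell}$ for the complexes of degree at most $D$. First-order formulas range over cells and use equality, ranks, attribute bits, and the boundary, coboundary, lower and upper adjacencies. A cell is not its own neighbor.

**Topological neural networks.** A cell $x$ starts with its rank and attribute. In each of a fixed number of layers, it receives a message from every boundary and coboundary cell. It also receives one from every pair $(y,z)$, where $y$ is a lower or upper neighbor through the face or coface $z$. Messages depend on the states of the cells involved. They are aggregated by neighborhood and used to update the state of $x$.

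An *anchored* TNN first joins a new vertex to all vertices, marking the new cells. It accepts if a designated coordinate of the final state of this anchor is positive. It *computes* a sentence on a class if it accepts exactly the models in that class.

The functions of a network are arbitrary unless restricted. A *ReLU* network aggregates by sums and uses feed-forward ReLU maps with real weights. A *polynomial-time* network aggregates by sums and uses polynomial-time maps on rational vectors.

**The $k$-CCWL test.** For $k\ge2$ and a $k$-tuple $\mathbf x$ of cells, $\chi^{(0)}(\mathbf x)$ is the atomic type $\operatorname{atp}(\mathbf x)$. The color $\chi^{(t+1)}(\mathbf x)$ consists of $\chi^{(t)}(\mathbf x)$ and the multiset, over all pairs of cells $(\alpha,\beta)$, of the *contexts*
$$\Big(\operatorname{atp}(\mathbf x\alpha\beta),\ \big(\chi^{(t)}(\mathbf x[\alpha/i]),\chi^{(t)}(\mathbf x[\beta/i])\big)_{i\le k}\Big).$$
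The *signature* $\chi^{(t)}_{k,K}$ is the multiset of the colors of all tuples of $K$.

A *$k$-TNN* replaces this refinement by message, aggregation and update functions, with one message function per atomic type, and ends by aggregating over all tuples. Its output after $t$ layers depends only on $\chi^{(t)}_{k,K}$. An anchored TNN is simulated by a $k$-TNN of the same kind: store at $\mathbf x$ the states of $x_1$, of the anchor edge at $x_1$ if there is one, and of the anchor.

**Polynomial expressions.** Colors and signatures are built from atomic types by forming tuples and multisets. A *polynomial expression* is a finite object of this shape whose multiplicities are rational polynomials in some parameters. We evaluate it by substituting, merging equal entries, and deleting entries of multiplicity zero.

**Counting logics.** The logic $\mathsf{TC}_k$ has $k$ variables and quantifiers that count pairs of cells. The one-variable formulas of its guarded fragment $\mathsf{GTC}_3$ are generated from ranks and attributes by Boolean connectives and threshold counts over the four neighborhoods above.

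Using one coordinate per subformula, as in Barceló et al. (2020), a ReLU TNN evaluates any $\mathsf{GTC}_3$ formula $\theta$ while ignoring the marked cells. The anchor then receives the number $\#\theta$ of vertices satisfying $\theta$. Thus anchored TNNs decide every condition on finitely many such numbers, and ReLU ones decide Boolean combinations of integer linear inequalities between them. Likewise, ReLU $k$-TNNs compute all $\mathsf{TC}_k$ sentences, since a pair quantifier amounts to two sums and a threshold.

**Locality.** The *$r$-type* of a tuple in a structure is the isomorphism type of its radius-$r$ neighborhood, with the tuple distinguished. The *$r$-census* lists the number of elements of each $r$-type. We use Hanf's theorem in the form of Fagin, Stockmeyer and Vardi (1995). From a first-order sentence and a degree bound, one can compute $r$ and $m$ such that the truth of the sentence depends only on the $r$-census with entries truncated at $m$.

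## 3 Hidden certificates

A *unary structure* $G$ is a finite set with finitely many unary predicates and partial unary functions. Distances and degrees refer to the graph joining each $a$ to its images. A *term* is a composition of at most $d$ functions, for a fixed $d\ge2$. The empty composition is allowed.

*Local formulas* have one free variable $a$. Their atoms are predicates and equations $w(a)=w'(a)$ between terms, meaning that both sides are defined and equal. They are closed under Boolean connectives and the modalities

- "$f(a)$ is defined and satisfies $\theta$";
- "at least $m$ preimages of $a$ under $f$ satisfy $\theta$".

A *certificate scheme* consists of a finite alphabet $\Gamma$ and finitely many constraints. A constraint has a local formula $\theta$, terms $w_1,\dots,w_s$, and a relation $R\subseteq\Gamma^s$. It *applies* at $a$ if $\theta(a)$ holds and its terms are defined at $a$. A map $\sigma:G\to\Gamma$ is a *certificate* if $(\sigma(w_1(a)),\dots,\sigma(w_s(a)))\in R$ whenever the constraint applies.

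**Theorem 3.1 (Hidden certificates).** *Fix $k\ge2$, a vocabulary and a certificate scheme. There are a $\mathsf{GTC}_3$ formula $\mathrm{ok}$ and, for each $G$ with a certificate $\sigma$, a complex $K(G,\sigma)$ with attributes of fixed length, such that the following hold. Call a complex* valid *if all its vertices satisfy $\mathrm{ok}$.*

1. ***Verification.*** *Every valid complex encodes a unary structure $G$ on some of its vertices, together with a certificate $\sigma$. Each local formula about $G$ is expressed by a $\mathsf{GTC}_3$ formula. The complex $K(G,\sigma)$ is valid and encodes $(G,\sigma)$.*
2. ***Reading.*** *Fixed first-order formulas define $\sigma$ in all valid complexes.*
3. ***Secrecy.*** *For every $t$ and every bound on the degree of $G$, there are a radius $r$ and a polynomial expression whose value at the $r$-census of $G$ is $\chi^{(t)}_{k,K(G,\sigma)}$. In particular, no signature depends on $\sigma$.*
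4. ***Locality.*** *The degree of $K(G,\sigma)$ is bounded in terms of that of $G$. First-order sentences about $K(G,\sigma)$ translate computably into first-order sentences about $(G,\sigma)$.*

The encoding uses the gadgets in Box 1. A *torsor* is a set with a free and transitive right action of a group.

> **Box 1: Hidden bits and hidden products**
>
> Let $N=4k+9$. A *place* is an index $i\in[N]$ or a two-element set $e\subseteq[N]$. A *flag* is a pair $(i,e)$ with $i\in e$. Fix a flag $\tau_*$.
>
> Let $A_e=\mathbb F_2$, and let $A_i$ be the space of even-weight vectors indexed by the sets $e\ni i$. Each flag gives a coordinate map $A_i\to A_e$. For places $p,q$, let $H_{p,q}$ be the group on $A_p^2\times A_q^2\times(A_p\otimes A_q)$ with product
> $$(\xi,\eta,z)(\xi',\eta',z')=(\xi+\xi',\ \eta+\eta',\ z+z'+\xi_1\otimes\eta_1'+\xi_2\otimes\eta_2').$$
> The coordinate maps induce homomorphisms $\pi:H_{i,q}\to H_{e,q}$ and $\pi:H_{p,i}\to H_{p,e}$.
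>
> 1. A **bit gadget** has an $A_p$-torsor $F_p$ for each place and an equivariant map $\rho:F_i\to F_e$ for each flag $\mu=(i,e)$. Choose base points $o_p$ and write $\rho(o_i)=o_e+c_\mu$. The *value* of the gadget is $\sum_\mu c_\mu\in\mathbb F_2$.
> 2. A **product gadget** over bit gadgets $x_1,x_2,y_1,y_2$, not necessarily distinct, has an $H_{p,q}$-torsor $F_{p,q}$ for all $p,q$. It has maps $\rho:F_{i,q}\to F_{e,q}$ and $\rho:F_{p,i}\to F_{p,e}$, equivariant along $\pi$. It also has maps
> $$\lambda:F_{p,q}\to F^{x_1}_p\times F^{x_2}_p\times F^{y_1}_q\times F^{y_2}_q$$
> that are equivariant along $(\xi,\eta,z)\mapsto(\xi,\eta)$ and commute with the maps $\rho$.
> 3. In a product gadget, for flags $\mu=(i,e)$ and $\nu=(j,e')$, the two routes from $F_{i,j}$ to $F_{e,e'}$ must agree. The one exception is $\mu=\nu=\tau_*$, where they must differ by the central element $(0,0,1)$.

**Proof sketch.** The constraints reduce to equations $x_1y_1+x_2y_2=1$ over $\mathbb F_2$. A product gadget forces this equation on the values of its four bit gadgets. The gadget axioms are local formulas, and triangles make these checkable by message passing. For secrecy, we concentrate all dependence on $\sigma$ at one index of $[N]$. Isomorphisms move this index away from any $k+2$ cells. Appendices A–C contain the full proof.

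## 4 Arithmetic at the anchor

Call a sequence of complexes $(K_n)$ *$k$-polynomial* if, for each $t$, one polynomial expression in $n$ gives $\chi^{(t)}_{k,K_n}$ for all large $n$. Goodall et al. (2016) study a related notion for subgraph counts. Along such a sequence, a fixed network receives no information beyond the number $n$. The set of accepted indices therefore measures the arithmetic that it performs.

We write numbers in binary, and $\mathsf{NE}$ denotes nondeterministic time $2^{O(s)}$ on inputs of length $s$.

**Theorem 4.1.** *Let $k\ge2$ and $A\subseteq\mathbb N$. The following are equivalent.*

1. *$A\in\mathsf{NE}\cap\mathsf{coNE}$.*
2. *For some $D$ and $\ell$, there are a $k$-polynomial sequence $(K_n)$ in $\mathcal K_{D,\ell}$ and a first-order sentence $\varphi$, computed on $\mathcal K_{D,\ell}$ by an anchored TNN, such that $A=\{n:K_n\models\varphi\}$.*

**Proof sketch.** We hide a computation deciding whether $n\in A$ in a grid with $n$ marked sites. The sentence reads the answer, while the network checks validity and counts the marks. Conversely, one decides $A$ by guessing a complex with the prescribed signature. Apart from secrecy, this follows the characterization of first-order spectra by Jones and Selman (1974). Appendix D gives the details and proves the other results of this section.

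**Corollary 4.2.** *For every $k\ge2$, some first-order sentence is computed by an anchored TNN, but by no ReLU or polynomial-time $k$-TNN, even on a class of bounded degree.*

The proof shows that a ReLU network is eventually constant along a $k$-polynomial sequence. On vertex-attributed graphs of bounded degree, ReLU networks suffice by the theorem of Funk and Kojelis. There, condition 2 gives only finite and cofinite sets.

**Example 4.3.** Let $A$ be the set of primes. The proof gives a first-order sentence equivalent to a $\mathsf{GTC}_3$ check with threshold counts, together with the condition that the number of marked vertices is prime.

**Proposition 4.4.** *For every $k\ge2$, there is a first-order sentence $\varphi$ such that any two complexes that disagree on $\varphi$ are separated by some anchored TNN, but no single $k$-TNN computes $\varphi$, even on a class of bounded degree.*

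## 5 Effective syntax

One might still hope for a richer logic describing the first-order classifiers of TNNs, or at least those of ReLU TNNs. No effective fragment of first-order logic does so.

**Theorem 5.1.** *For every $k\ge2$ there are $D$ and $\ell$ such that no recursively enumerable set $L$ of first-order sentences has both of the following properties on $\mathcal K_{D,\ell}$.*

- ***Completeness.*** *Every first-order sentence computed by an anchored ReLU TNN is equivalent to a member of $L$.*
- ***Soundness.*** *No member of $L$ separates two complexes whose $k$-CCWL signatures agree in every round.*

**Proof sketch.** A hidden bit travels up each column of a tiled grid, and a nonblank tile interrupts it. If the tiles admit no finite nonblank island, a certain sentence about these bits reduces to a comparison of two counts. If they admit one, no sound sentence makes this comparison. By locality, a candidate sentence can be tested on two computable complexes. Enumerating $L$ would then decide whether an island exists. The full proof is in Appendix E.

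The first-order translations of $\mathsf{TC}_k$ sentences form a sound, recursively enumerable set. It must therefore be incomplete.

**Corollary 5.2.** *For every $k\ge2$, an anchored ReLU TNN computes, on a class of bounded degree, a first-order sentence that is not definable there in $\mathsf{TC}_k$.*

**Limitations.** The sentences must depend on $k$, since each first-order sentence is expressible in some $\mathsf{TC}_k$. Our degree bounds also grow with $k$, and our complexes are not manifolds.

## 6 Conclusion

On graphs of bounded degree, first-order definability reduces message passing to threshold counting. In dimension two, a network can verify certificates that networks of any prescribed order cannot read. This raises the arithmetic of its first-order classifiers to exactly $\mathsf{NE}\cap\mathsf{coNE}$ and leaves them without an effective syntax. We leave open whether certificates can be hidden from ordinary TNNs on triangulated surfaces.

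## Appendix Overview

Appendix A turns unary structures into complexes. Appendix B analyzes the gadgets, and Appendix C proves secrecy. Appendices D and E prove the results of Sections 4 and 5. We write $[P]$ for the truth value of a condition $P$.

## A From unary structures to complexes

The *term type* of a tuple records which terms are defined at its entries, which predicates hold at their values, and which of these values are equal.

**Lemma A.1.** *Fix a vocabulary and a bound $d$ on the length of terms. There are a $\mathsf{GTC}_3$ formula $\mathrm{wf}$ and a map $M\mapsto K(M)$ from unary structures to complexes with the following properties.*

1. *A complex whose vertices all satisfy $\mathrm{wf}$ defines a unary structure on some of its vertices, by fixed first-order formulas. Local formulas about this structure translate into $\mathsf{GTC}_3$.*
2. *$K(M)$ is such a complex and defines $M$. Its degree is bounded in terms of that of $M$.*
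3. *Each cell of $K(M)$ is specified by a* base *in $M$ and a* name *from a finite set. The term type of an element determines which names occur there. The names of a tuple of cells and the term type of their bases determine its atomic type. Isomorphisms of unary structures induce isomorphisms of complexes that preserve names.*

*Proof.* Each $a\in M$ is a vertex of kind "element" and carries its predicates. Whenever $f(a)$ is defined, add a path
$$a,\quad(a,f,1),\quad(a,f,2),\quad f(a),$$
whose inner vertices have kinds $(f,1)$ and $(f,2)$.

Consider the walks from $a$ that follow these paths forwards for at most $3d$ edges. Such a walk is determined by its sequence of kinds, which we call its *address*. Add a *cone vertex* $c_a$ and join it by a *spoke* to the end of each such walk. The spoke carries the set of addresses of all these walks that end there. For each edge of these walks, add the triangle that it spans with $c_a$. Kinds and address sets are stored as attributes. This defines $K(M)$.

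In an arbitrary complex, call any edge at a cone vertex a spoke. The formula $\mathrm{wf}$ expresses the following conditions.

- **(W1)** Each vertex has one kind. An element has at most one neighbor of kind $(f,1)$. A vertex of kind $(f,1)$ or $(f,2)$ has exactly one element neighbor and exactly one neighbor of the other of these two kinds.
- **(W2)** Cone vertices are not adjacent. Each element lies on exactly one spoke carrying the address of the trivial walk. At a cone vertex, each address is carried by at most one spoke, whose other end has the last kind of that address.
- **(W3)** Suppose that a spoke carries an address $\alpha$, that the address $\alpha'$ extends $\alpha$ by one step, and that the non-cone end has a neighbor of the last kind of $\alpha'$. Then the spoke lies in a triangle with a spoke carrying $\alpha'$.

These are nested threshold counts over neighborhoods, so they are expressible in $\mathsf{GTC}_3$. They hold in $K(M)$. The number of walks of bounded length through a vertex is bounded in terms of the degree of $M$, which gives part 2.

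For part 1, (W1) defines partial functions on the elements and translates both modalities. Let $c$ be the cone vertex on the spoke of $a$ that carries the trivial address. We claim that the end of each forward walk from $a$ of at most $3d$ edges is joined to $c$ by a spoke carrying its address. Argue by induction on the walk. The triangle supplied by (W3) has only one cone vertex, so its second spoke is also at $c$. The other end of that spoke is a neighbor of the required kind, which is unique by (W1). This proves the claim.

Distinct spokes at $c$ have distinct ends, because the complex is simplicial. Hence $w(a)=w'(a)$ holds exactly when both terms are defined and one spoke at $c$ carries both addresses. This is a $\mathsf{GTC}_3$ condition.

For part 3, the base of a cell is the element $a$ for which it was added. Its name is its role in a path, or the addresses that describe it in the cone. All its vertices are specified by kinds and terms at $a$. Thus term types determine existence, attributes, containment and lower adjacency. If two distinct cells are upper adjacent, their common coface has the same base as one of them. So upper adjacency is determined too. The assertion about isomorphisms follows from the construction. ∎

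## B Bit and product gadgets

### B.1 Reduction to quadratic equations

Give each element of $G$ enough Boolean unknowns to encode a letter, using a surjection from bit strings onto $\Gamma$. For each constraint, take a NAND circuit that tests its relation, and give each element further unknowns for the gates. A gate $z=\operatorname{NAND}(x,y)$ is the equation $xy+zz=1$ over $\mathbb F_2$. The two equations $z'=\operatorname{NAND}(z,z)$ and $z=\operatorname{NAND}(z,z')$ force an output $z$ to be $1$.

Wherever a constraint applies, we thus obtain a fixed list of equations
$$x_1y_1+x_2y_2=1. \tag{1}$$
Every solution decodes to a certificate. Conversely, a certificate gives a canonical solution, also written $\sigma$: use a fixed code for each letter, evaluate the gates, and set unused unknowns to zero.

### B.2 Verification

Let $C=\prod_pA_p$. For $g\in C$ and a flag $\mu=(i,e)$, put $(\delta g)_\mu=g_i(e)+g_e$. Each $g_i$ has even weight and each $e$ lies in two flags, so
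$$\sum_\mu(\delta g)_\mu=0. \tag{2}$$
Changing the base points of a bit gadget changes $(c_\mu)$ by some $\delta g$. Its value is therefore well defined.

**Lemma B.1.** *The values of the four bit gadgets under a product gadget satisfy (1).*

*Proof.* Choose base points in the bit gadgets, and put $\mathbf c_\mu=(c^{x_1}_\mu,c^{x_2}_\mu)$ and $\mathbf c'_\nu=(c^{y_1}_\nu,c^{y_2}_\nu)$. By equivariance, $\lambda$ is onto. We can thus choose a base point of $F_{p,q}$ above the four base points and use it to identify $F_{p,q}$ with $H_{p,q}$.

Let $\mu=(i,e)$ and $\nu=(j,e')$. Since the maps $\rho$ are equivariant and commute with $\lambda$, they have the form
$$\begin{aligned}
F_{i,q}\to F_{e,q}&:\quad h\mapsto(\mathbf c_\mu,0,u_{\mu,q})\,\pi(h),\\
F_{p,j}\to F_{p,e'}&:\quad h\mapsto(0,\mathbf c'_\nu,v_{\nu,p})\,\pi(h).
\end{aligned}\tag{3}$$
Here $u_{\mu,q}\in A_e\otimes A_q=A_q$ and $v_{\nu,p}\in A_p$, so $u_\mu,v_\nu\in C$. The two routes from $F_{i,j}$ send the identity to
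$$\big(\mathbf c_\mu,\mathbf c'_\nu,\ u_{\mu,j}(e')+v_{\nu,e}\big)\quad\text{and}\quad\big(\mathbf c_\mu,\mathbf c'_\nu,\ u_{\mu,e'}+v_{\nu,i}(e)+\mathbf c_\mu\cdot\mathbf c'_\nu\big).$$
Condition 3 of Box 1 is therefore equivalent to
$$\mathbf c_\mu\cdot\mathbf c'_\nu+(\delta u_\mu)_\nu+(\delta v_\nu)_\mu=[\mu=\nu=\tau_*]\qquad\text{for all }\mu,\nu. \tag{4}$$
Summing over $\mu,\nu$ and applying (2) gives $\big(\sum_\mu\mathbf c_\mu\big)\cdot\big(\sum_\nu\mathbf c'_\nu\big)=1$. ∎

An *extension* of $G$ is a unary structure consisting of $G$, a bit gadget for each unknown, and a product gadget for each equation. The *sort* of a gadget element specifies its place or pair of places, and its entry in the fixed list of unknowns and equations. The elements of $G$ form one more sort, to which the functions of $G$ are confined. The new functions are the right translations, the maps $\rho$, the four components of $\lambda$, and an *owner* map. The owner map fixes $G$ and sends each gadget to the element whose unknown or equation it represents.

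Finitely many local formulas, required at every element, axiomatize extensions. They state that:

- sorts partition the elements, and each function has the correct domain and target sort;
- each element of $G$ owns as many elements of a sort as the corresponding group has, or none if the corresponding constraint does not apply;
- translations form a free action and preserve owners;
- the maps $\rho$ preserve owners, and each component of $\lambda$ changes the owner by the prescribed term;
- the equivariance and commutation conditions of Box 1 hold.

Freeness and the prescribed cardinality give transitivity. All terms involved have length at most $d+1$.

Apply Lemma A.1 with this bound. Let $\mathrm{ok}$ assert $\mathrm{wf}$ and, at element vertices, the translated axioms. A valid complex defines an extension of some $G$. By Lemma B.1, the values of its bit gadgets decode to a certificate. Each bit gadget has fixed size and is definable from its owner, so its value is first-order definable. This proves parts 1 and 2 of Theorem 3.1, apart from the construction of $K(G,\sigma)$.

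### B.3 Moving the certificate

A *position* is a triple $\omega=(\tau,u,v)$, consisting of a flag $\tau$ and families $u_\mu,v_\nu\in C$, such that
$$[\mu=\nu=\tau]+(\delta u_\mu)_\nu+(\delta v_\nu)_\mu=[\mu=\nu=\tau_*]\qquad\text{for all }\mu,\nu. \tag{5}$$
Its *index* is the index in $\tau$. For example, $\omega_*=(\tau_*,0,0)$ is a position.

Define $M(G,\sigma,\omega)$ as follows. Each torsor is a copy of its group, and $\lambda$ is the coordinate projection. The gadget of an unknown $x$ has $c^x_\mu=\sigma(x)[\mu=\tau]$. Every product gadget has the maps (3), with $u,v$ taken from $\omega$. Since $\sigma$ solves (1), condition (4) reduces to (5). So this is an extension, and its bit gadgets have the values $\sigma$. Put
$$K(G,\sigma,\omega)=K(M(G,\sigma,\omega)),\qquad K(G,\sigma)=K(G,\sigma,\omega_*).$$

The *sort* and *owner* of a cell are those of its base. Its *tag* consists of its name and the sort and group coordinate of its base. There are finitely many tags, and a cell is specified by its owner and tag. Existence, attributes and adjacencies of cells with given tags are first-order conditions on their owners in $(G,\sigma)$. With Lemma A.1(2), this completes parts 1 and 4 of Theorem 3.1.

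A sort *avoids* an index $i$ if none of its places equals or contains $i$. We use the same word for elements and cells of that sort. Each sort avoids all but at most four indices.

**Lemma B.2.** *For every position $\omega$ and index $i_1$, there is a position $\omega'$ with index $i_1$ such that the following holds for all $(G,\sigma)$. Some isomorphism $M(G,\sigma,\omega)\to M(G,\sigma,\omega')$ fixes every element that avoids the index of $\omega$.*

*Proof.* Let $\tau=(i_0,e_0)$. We may assume $i_1\ne i_0$. Put $e_1=\{i_0,i_1\}$ and $\tau'=(i_1,e_1)$. Define $g\in C$ by $g_{i_0}=\mathbf 1_{e_0}+\mathbf 1_{e_1}$ and $g_{e_1}=1$, with all other components zero. Then
$$(\delta g)_\mu=[\mu=\tau]+[\mu=\tau']. \tag{6}$$
Set
$$u'_\mu=u_\mu+[\mu=\tau']g,\qquad v'_\nu=v_\nu+[\nu=\tau]g.$$
By (6), this adds $[\mu=\nu=\tau]+[\mu=\nu=\tau']$ to the sum of the two $\delta$-terms in (5). Hence $\omega'=(\tau',u',v')$ is a position. It does not depend on $G$ or $\sigma$.

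The isomorphism fixes $G$ and adds $\sigma(x)g_p$ on $F^x_p$. For a product gadget, let $\bar x=(\sigma(x_1),\sigma(x_2))$ and $\bar y=(\sigma(y_1),\sigma(y_2))$. On $F_{p,q}$, multiply on the left by $(\bar xg_p,\bar yg_q,0)$.

This map commutes with right translations, owners and $\lambda$. By (6), it respects $\rho$ in the bit gadgets. For the product gadgets we need, with $\mu=(i,e)$ and $\nu=(j,e')$,
$$\begin{aligned}
(\bar x[\mu=\tau'],0,u'_{\mu,q})\,(\bar xg_i(e),\bar yg_q,0)&=(\bar xg_e,\bar yg_q,0)\,(\bar x[\mu=\tau],0,u_{\mu,q}),\\
(0,\bar y[\nu=\tau'],v'_{\nu,p})\,(\bar xg_p,\bar yg_j(e'),0)&=(\bar xg_p,\bar yg_{e'},0)\,(0,\bar y[\nu=\tau],v_{\nu,p}).
\end{aligned}$$
The first two coordinates agree by (6). Since $\bar x\cdot\bar y=1$, the last coordinates agree by the definitions of $u'$ and $v'$. Finally, $g_p=0$ unless $p$ equals or contains $i_0$, so elements avoiding $i_0$ are fixed. ∎

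## C Secrecy

We prove part 3 of Theorem 3.1. Fix a degree bound for $G$, so that there are finitely many $r$-types of tuples of each length.

**Lemma C.1.** *There is a radius $r_0$ with the following property. For cells avoiding the index of $\omega$, their existence and joint atomic type in $K(G,\sigma,\omega)$ depend only on $\omega$, their tags, and the $r_0$-type of their tuple of owners in $G$.*

*Proof.* Let $i_0$ be the index of $\omega$. The certificate enters the definition of $M(G,\sigma,\omega)$ only through maps $\rho$ whose source has a place equal to $i_0$. No term leads from a sort avoiding $i_0$ to such a source, because functions only keep a place, drop it, or replace an index by a two-element set. So the term type of the bases is determined by the stated data. Apply Lemma A.1(3). ∎

The next lemma is the counting step from the usual proof of Hanf's theorem.

**Lemma C.2.** *Given $r$ and the lengths of tuples $\mathbf a,\mathbf b$, there is a radius $R$ with the following property. The number of $\mathbf b$ for which $\mathbf a\mathbf b$ has a given $r$-type is a polynomial in the $R$-census, and this polynomial depends only on the given type and the $R$-type of $\mathbf a$.*

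*Proof.* First let $\mathbf b$ be one element $b$. The $(3r+1)$-type of $\mathbf a$ determines the contribution of all $b$ within distance $2r+1$. For any other $b$, the type of $\mathbf ab$ is the disjoint union of the types of $\mathbf a$ and $b$. The number of these $b$ of each type is a census entry minus the number of nearby elements of that type. For longer $\mathbf b$, iterate and sum over the intermediate types. A census is a linear function of any census of larger radius. ∎

**Lemma C.3.** *For each $t$ there is a radius $r_t$ with the following property. If a $k$-tuple $\mathbf x$ in $K(G,\sigma,\omega)$ avoids the index of $\omega$, then $\chi^{(t)}(\mathbf x)$ is the value of a polynomial expression at the $r_t$-census of $G$. The expression depends only on $\omega$, the tags of $\mathbf x$, and the $r_t$-type of its owners.*

*Proof.* Lemma C.1 gives the case $t=0$. For the inductive step, assume $r_t\ge r_0$ and split the pairs $(\alpha,\beta)$ by their sorts.

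Fix two sorts. As $N>4(k+2)$, there is a least index avoided by both sorts and by $\mathbf x$. Lemma B.2 gives a position $\omega'$ with this index and an isomorphism to $K(G,\sigma,\omega')$. It fixes $\mathbf x$ and preserves sorts. We may therefore compute this part of the multiset of contexts in $K(G,\sigma,\omega')$.

There, all of $\mathbf x\alpha\beta$ avoids the index of $\omega'$. By Lemma C.1 and induction, the context of $(\alpha,\beta)$ is given by an expression determined by $\omega'$, the tags, and the $r_t$-type of all $k+2$ owners. These data also determine whether $\alpha$ and $\beta$ exist. By Lemma C.2, the number of pairs with given data is a polynomial in a census, determined by a larger neighborhood of the owners of $\mathbf x$. Combining the finitely many cases gives the required expression for $\chi^{(t+1)}(\mathbf x)$. ∎

For the signature, split all $k$-tuples by their sorts. For each list of sorts, use Lemma B.2 to pass from $\omega_*$ to a position whose index they avoid. Then apply Lemma C.3, and Lemma C.2 with $\mathbf a$ empty. This completes the proof of Theorem 3.1. ∎

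## D Grids and arithmetic

A *grid* has partial injections $X,Y$ with the same domain and with $XY=YX$ as partial maps. Its elements are called *sites*. A site is *left* if it has no $X$-preimage, *bottom* if it has no $Y$-preimage, and *diagonal* if it lies outside the common domain. These are the *border* sites. We also require that $Y$ maps left sites to left sites and that $X$ maps bottom sites to bottom sites. An *origin* is a site that is both left and bottom. All these conditions are local formulas.

The basic example is the triangle $\Delta_m=\{(i,j)\in\mathbb Z_{\ge0}^2:i+j\le m\}$, where $X$ and $Y$ increase the first and second coordinate.

**Lemma D.1.** *In a finite grid, the component of every border site is isomorphic to some $\Delta_m$.*

*Proof.* The last letter applied in a word in $X,Y$ can be changed without changing its domain. Since the letters commute, the domain depends only on the length of the word.

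If all words are defined at a site, then by finiteness and injectivity it lies on both an $X$-cycle and a $Y$-cycle. It is then not a border site. So the greatest length of a word defined at a border site is finite. This length grows by one on passing to a preimage. Repeatedly taking preimages must therefore end, and it ends at an origin $o$.

For some $m$, the site $X^iY^jo$ is defined exactly when $i+j\le m$. Since $Y^jo$ is left and $X^io$ is bottom, this site has exactly $i$ successive $X$-preimages and $j$ successive $Y$-preimages. These sites are thus distinct, and their set is closed under images and preimages. ∎

**Proof of Theorem 4.1.** Suppose that $A\in\mathsf{NE}\cap\mathsf{coNE}$. Both $A$ and its complement are accepted nondeterministically in time polynomial in the value $n$. Hence there are a polynomial $p$ with nonnegative integer coefficients and a deterministic machine with a one-way infinite, two-track tape, as follows. The machine starts with $1^n$ on the first track and an arbitrary binary sequence on the second. If it halts, it does so on the leftmost cell and correctly reports whether $n\in A$. For some second track, it halts within $p(n)$ steps. Halted configurations remain unchanged.

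Write configurations over a finite alphabet $\Gamma$, so that one step is given by a rule $\Phi$ of radius one. Consider grids with a predicate $I$ that holds only at bottom sites and satisfies $I(Xa)\Rightarrow I(a)$. The certificate scheme has the following constraints.

- The bottom sites carry an initial configuration, with the head at the origin and the input symbols at the sites in $I$.
- Whenever the terms are defined, $\sigma(XYa)=\Phi(\sigma(a),\sigma(Xa),\sigma(XXa))$.
- At left sites, $\sigma(Ya)=\Phi(\triangleright,\sigma(a),\sigma(Xa))$ whenever the terms are defined, where $\triangleright$ marks the end of the tape.
- An *apex*, meaning a site that is left and diagonal, carries a halting state.

Apply Theorem 3.1. Call a complex *legal* if it is valid and encodes such a grid with exactly one origin. Legality is a condition on finitely many counts $\#\theta$ and is first-order definable. Let $\varphi$ say that the complex is legal and that the letter at the apex reports "yes". This is first-order by Theorem 3.1(2).

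In a legal complex, Lemma D.1 places all border sites in one triangle. By induction on $j$, its row $j$ is a prefix of configuration $j$ of a run on input $1^{\#I}$. The answer at the apex is therefore correct. So, on all complexes,
$$K\models\varphi\iff K\text{ is legal and }\#I\in A.$$
An anchored TNN computes the right-hand side.

Let $G_n$ be $\Delta_m$ with $m=p(n)+2n$ and with its first $n$ bottom sites in $I$. It has a certificate $\sigma_n$. The complexes $K_n=K(G_n,\sigma_n)$ have bounded degree and satisfy $\varphi$ exactly when $n\in A$.

Fix $r$ and let $n$ be large. The sites near a corner or near the end of $I$ contribute constants to the $r$-census of $G_n$. The other sites near the border contribute affine functions of $n$ and $m$. All remaining sites have one type, and there are $\binom{m+2}{2}$ sites in total. So the census is eventually polynomial in $n$. By secrecy, $(K_n)$ is $k$-polynomial.

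Conversely, assume condition 2. For some $t$, the signature $\chi^{(t)}_{k,K}$ determines $\varphi$ on $\mathcal K_{D,\ell}$. Given a large $n$, evaluate the polynomial expression for the signature of $K_n$. Its total multiplicity bounds the number of cells by a polynomial in $n$. Guess a complex in $\mathcal K_{D,\ell}$ within this bound, check that it has this signature, and evaluate $\varphi$ on it. Some guess passes the check, and every guess that passes gives the right answer. The time is $n^{O(1)}$, so $A$ and its complement lie in $\mathsf{NE}$. ∎

**Proof of Corollary 4.2.** By the time hierarchy theorem, some $A\notin\mathsf P$ is decidable in deterministic time $2^{O(s)}$. Take $\varphi$ and $(K_n)$ from the preceding proof.

A network with sum aggregation can be evaluated directly on the polynomial expression for the signature of $K_n$. This takes a fixed number of applications of its maps, additions, and multiplications by polynomials in $n$. For a polynomial-time network, the time is polynomial in $\log n$. For a ReLU network, induction shows that every intermediate value is eventually a polynomial in $n$, because a polynomial has eventually constant sign (compare Rosenbluth et al., 2023). Its decision is then eventually constant. In either case, computing $\varphi$ would put $A$ in $\mathsf P$. ∎

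**Proof of Proposition 4.4.** Use one partial injection $X$ and two disjoint predicates, red and blue. Require exactly one red element, one blue element, and one *start*, meaning an element with no preimage. The certificate assigns words of length at most two over the two colors. The start receives its own color, and $\sigma(Xa)$ is $\sigma(a)$ followed by the color of $Xa$. Uncolored elements contribute the empty word.

A cycle through a colored element has no certificate. So both colored elements lie on the path from the start. Let $\varphi$ say that the complex is valid, that the requirements above hold, and that some element receives the word "red, blue".

Validity, the requirements, and each statement "the $j$th successor of the start has a given color" are conditions on counts $\#\theta$. Together they determine $\varphi$. Hence complexes that disagree on $\varphi$ are separated by an anchored TNN.

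Given $t$, choose $r$ by secrecy. Take a path whose colored elements are far from each other and from both ends, relative to $r$. Exchanging the colors preserves the $r$-census, and hence the signature of the encoding after $t$ rounds. It changes the truth of $\varphi$, so no $k$-TNN with $t$ layers computes $\varphi$. ∎

## E Proof of Theorem 5.1

Let $T$ be a finite set of Wang tiles containing a *blank* tile, whose four sides have the same color. An *island* is a correct tiling of the plane with a finite, positive number of nonblank tiles. It is undecidable whether $T$ has an island (Kari, 1994). The tile sets with an island are recursively enumerable. We show that a sound and complete $L$ would enumerate the others.

### E.1 The sentence associated with a tile set

Use grids with three predicates $\mathrm{Fr}$ ("framed"), $I$ and $J$. To keep the vocabulary independent of $T$, encode tile number $j$ by a tail of length $j$ under one further function, with the blank numbered zero. A predicate distinguishes sites from tail elements, and nested modalities read the tiles. Impose the following local rules.

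- Every site carries a tile of $T$, and the tiles at $a,Xa$ and at $a,Ya$ match.
- Framed sites are blank border sites. Consecutive sites on a side agree on $\mathrm{Fr}$. On the diagonal, consecutive sites have the form $Ya,Xa$.
- $I$ holds only at framed bottom sites, and $I(Xa)\Rightarrow I(a)$.
- $J$ holds only at framed diagonal sites, and $J(Xa)\Rightarrow J(Ya)$.

The certificate scheme has alphabet $\{0,1\}$. It requires $\sigma(a)=[I(a)]$ at framed bottom sites, and $\sigma(Ya)=\sigma(a)$ at blank sites where $Y$ is defined.

Neither the vocabulary nor the scheme depends on $T$, and all unary structures constructed below have degree at most five. Theorem 3.1 therefore supplies $D$ and $\ell$ depending only on $k$.

Call a complex *legal* if it is valid and its encoded structure obeys the rules and has exactly one framed origin. Let $\varphi_T$ be the first-order sentence saying that the complex is legal and that $\sigma=1$ on $J$.

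By Lemma D.1, a legal complex encodes exactly one triangle with a framed border. The sets $I$ and $J$ occupy initial segments of its columns. Its tiling extends to the plane by blanks. If $T$ has no island, this triangle is entirely blank, and $\sigma$ is constant on each of its columns. In that case,
$$K\models\varphi_T\iff K\text{ is legal and }\#J\le\#I. \tag{7}$$
Thus, if $T$ has no island, an anchored ReLU TNN computes $\varphi_T$.

### E.2 Testing a sentence

A *board* is a triangle with tiles, predicates and a certificate that obey the local rules and constraints. It is *free* if no site is framed. For $u\ge2$ and $\epsilon\in\{0,1\}$, let $B_\epsilon(u)$ be the blank framed board on $\Delta_{2u}$ with
$$\#J=u,\qquad\#I=u-1+\epsilon,\qquad\sigma(i,j)=[i<\#I].$$

Given $T$ and a sentence $\psi$, use Theorem 3.1(4) to translate $\psi$ into a sentence about disjoint unions of boards. We may treat tiles as predicates here, since the tails have bounded length and can be given certificate value zero. Compute Hanf parameters $r,m\ge1$ for this sentence.

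Let $W$ consist of $m$ copies of every free board on $\Delta_{3r}$, and put $u_0=10(r+m+1)$. Say that $\psi$ *passes* if it holds in the encoding of $B_1(u_0)\sqcup W$ and fails in that of $B_0(u_0)\sqcup W$. This is decidable from $T$ and $\psi$.

If $T$ has no island, completeness and (7) give a $\psi\in L$ equivalent to $\varphi_T$ on $\mathcal K_{D,\ell}$. This sentence passes.

**Lemma E.1.** *If $T$ has an island, then no sound sentence passes.*

*Proof.* Choose a large $u\ge u_0$. Insert a translate of the island into $B_1(u)$, so that some nonblank tile lies in column $u-1$ and all nonblank tiles are at distance more than $2r$ from the border.

The resulting structure has two certificates. The first is $\sigma_1(i,j)=[i<u]$. The second, $\sigma_0$, is obtained by changing the value to zero in column $u-1$, strictly above the chosen nonblank tile. Call the two boards $B'_1$ and $B'_0$. We claim that $B'_\epsilon\sqcup W$ and $B_\epsilon(u_0)\sqcup W$ have the same $r$-census, truncated at $m$.

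First consider an $r$-ball in a framed board that contains no framed site. Extend the board to the plane by blanks. Continue $\sigma$ constantly above and below each column, and by zero on new columns. Restrict to a translate of $\Delta_{3r}$ containing the ball, and forget $\mathrm{Fr}$, $I$ and $J$. This gives a free board in which the same ball occurs. So each type without a framed site either occurs in neither structure or occurs at least $m$ times in both.

Balls containing a framed site see only blank tiles. Those near a corner, near the end of $I$, or near the end of $J$ correspond under translations in the two boards. Indeed, near the bottom, $\sigma$ changes value exactly where $I$ ends. Near the diagonal, it changes value where $J$ ends if $\epsilon=1$, and one column earlier if $\epsilon=0$.

The remaining balls lie along the five stretches of border between these points. Their types depend only on the stretch and the distance from the side. Each occurs at least $u_0-6r-9\ge m$ times in both boards. This proves the claim.

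By Hanf's theorem, a sentence that passes separates the encodings of $B'_0\sqcup W$ and $B'_1\sqcup W$. These encode the same unary structure with different certificates. By secrecy, their $k$-CCWL signatures agree in every round, so the sentence is not sound. ∎

Thus $T$ has no island exactly when some member of $L$ passes. If $L$ were recursively enumerable, the existence of an island would be decidable, contradicting Kari's theorem. ∎
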